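\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ro}{\mathrm{o}}
\newcommand{\rf}{\mathrm{f}}
\DeclareMathOperator{\supp}{supp}

\title{On the infimum of the entropy production by Langevin--Kramers dynamics under general Hamiltonian control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Langevin--Kramers diffusion with additive noise, steered in finite time between two phase space densities by a smooth Hamiltonian that may depend freely on positions and momenta. The mean entropy production is known to be bounded from below by the quadratic transport cost between the position marginals. Formal asymptotics indicate that Pontryagin extremals approach this bound in the over-damped limit.

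We prove that the bound is the exact infimum for all smooth positive end states obeying three moment conditions. No separation of scales is needed, and the final density is reached exactly. The result extends to every constant metriplectic structure in dimension at least two with non-zero dissipation and invertible drift matrix. Moreover, any admissible protocol which is not globally optimal can be improved by a uniformly small change of the Hamiltonian, the log-density and the thermodynamic force. In the Langevin--Kramers case the infimum can be attained only if the end states are related by a canonical lift of the Brenier map. Between states of different Gibbs--Shannon entropy, therefore, no admissible extremal is even a local minimum in the above sense.
\end{abstract}

\section{Introduction}

A device of molecular size which changes its state in a finite time must dissipate. The erasure of a bit stored in a double-well potential is the standard example: Landauer's bound \cite{Lan61} refers to infinitely slow operation, and one would like to know the least additional price of speed. For Langevin--Smoluchowski dynamics the answer was found in \cite{AMM11,AGMMM12}. The minimal entropy production is proportional to the squared Wasserstein distance between the end states, divided by the duration of the transition.

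Muratore-Ginanneschi \cite{MG14} posed the same question for Langevin--Kramers dynamics, taking the whole Hamiltonian as the control. He showed that the transport cost between the position marginals is still a lower bound. He then derived degenerate, non-local equations for the extremals, which he interpreted as minima, at least local ones. Their Gaussian solutions in general dissipate more than the bound, which a multi-scale expansion recovers at leading order in the over-damped limit.

Later work has mostly dealt with kinetic-plus-potential Hamiltonians, for which harmonic protocols had already been studied in \cite{GSS08}. Regularized problems and expansions around the over-damped limit are treated in \cite{MGS14,SBM24}, and Gaussian transitions in \cite{WO24}. The lower bound is rederived and extended in \cite{DS19,SMG24,SBM24}, and \cite{DS19,WO24} point out that in their settings it generally cannot be achieved. To our knowledge, the value of the problem posed in \cite{MG14} has not been determined for general end states. Our aim is to determine it.

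We proceed in the following order. Section~\ref{sec:kin} introduces the dynamics and the class $\mathbb{A}$ of admissible Hamiltonians. End states are smooth positive densities with a finite second moment, a square integrable logarithm and an integrable gradient. In section~\ref{sec:bound} we write the entropy production as a transport action. We recall the lower bound, and show that it would be sharp if all velocity fields were available.

The difficulty is that a Hamiltonian generates only very special velocity fields. Section~\ref{sec:waves} removes this obstacle. A short travelling wave in the Hamiltonian compresses the density and thereby produces a net drift. Such drifts can replace any compactly supported part of a velocity field, at an extra cost quadratic in the part replaced. If the replacement is made in many small instalments, the total extra cost is as small as we please.

This gives our first main result, in section~\ref{sec:main}. \emph{For all end states as above, with position marginals $\rho_\ro$ and $\rho_\rf$, and for every horizon $T$,}
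\begin{equation}\label{intro}
\inf_{H\in\mathbb{A}}\cE(H)=\frac{\beta\,\tau}{T}\,W_2^2(\rho_\ro,\rho_\rf).
\end{equation}
Here $\beta$ is the inverse temperature and $\tau$ the characteristic time of the dynamics. The over-damped formula is thus exact, and the momentum statistics of the end states do not affect the infimum. We prove the corresponding identity for general constant metriplectic structures, under assumption (\ref{M}) below. We also prove that \emph{every local minimum is global}, where ``local'' refers to uniformly small changes of the Hamiltonian, the log-density and the thermodynamic force.

Section~\ref{sec:att} contains the second main result: \emph{the infimum (\ref{intro}) can be attained only if a canonical lift of the Brenier map sends the initial state to the final one}. In section~\ref{sec:ex} we compare these findings with the Gaussian and over-damped extremals of \cite{MG14}. Section~\ref{sec:disc} discusses their limits; in particular, we make no claim of sharpness for kinetic-plus-potential Hamiltonians. Two technical proofs are deferred to the appendices.

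Several tools have a long history. Rectification by a travelling wave is Stokes' drift (see \cite{JL98} for its stochastic form), and we analyse it by classical single-phase averaging \cite{SVM07}. Removing a defect by successive fast oscillations is the idea of convex integration \cite{Nash54,Gro86}. Michor and Mumford \cite{MM05} used compression waves to show that certain geodesic distances vanish. Liu, Pego and Slep\v{c}ev \cite{LPS19} found another constrained action, that of incompressible droplets, whose infimum is a Wasserstein cost and is typically not attained. Finally, to reach the target exactly we need a controllability lemma for diffeomorphisms. It is akin to the results of Agrachev and Caponigro \cite{AC09} and, for gradient fields on compact manifolds, of Abdelgalil and Georgiou \cite{AG26a,AG26b}. We prove the version that we need by a Nash--Moser iteration \cite{Mos61}.

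\section{Kinematics and admissible controls}\label{sec:kin}

We study on $\R^n$, for $0\le t\le T$, the diffusion
\begin{equation}\label{sde}
\dd\zeta_t=\sM\,\nabla H(\zeta_t,t)\,\frac{\dd t}{\tau}+\sqrt{\frac{2}{\beta\tau}}\;\sG^{1/2}\,\dd\omega_t ,\qquad \sM=\sJ-\sG ,
\end{equation}
where $\omega$ is a Wiener process and the matrices are constant. We assume throughout that
\begin{equation}\label{M}
n\ge2,\qquad \sJ^{\dagger}=-\sJ,\qquad \sG^\dagger=\sG\ge0,\qquad \sG\neq0,\qquad \det\sM\ne0 .
\end{equation}
The last condition is automatic when $\sJ$ is invertible, since $\sM\xi=0$ implies $\xi\cdot\sG\xi=0$ and hence $\sG\xi=\sJ\xi=0$. The \emph{Langevin--Kramers case} of \cite{MG14} is
\begin{equation}\label{LK}
x=(q,p)\in\R^d\times\R^d,\qquad
\sJ=\begin{bmatrix}0&\mathsf 1_d\\-\mathsf 1_d&0\end{bmatrix},\qquad
\sG=\begin{bmatrix}0&0\\0&\mathsf 1_d\end{bmatrix}.
\end{equation}
From now on we set $\beta=\tau=1$. This amounts to using the variables $\sqrt\beta\,x$, $t/\tau$ and $\beta H$.

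For a positive density $m$ we define the microscopic entropy and the non-equilibrium Helmholtz energy by
\[
S=-\ln m,\qquad A=H-S ,
\]
and we call $-\nabla A$ the thermodynamic force. A \emph{regular state} is a smooth positive probability density such that
\begin{equation}\label{regular}
\int m\,\big(|x|^2+S^2+|\nabla S|\big)\,\dd x<\infty .
\end{equation}
Non-degenerate Gaussians are regular. So are the Boltzmann densities of polynomial Hamiltonians which grow at least linearly at infinity.

Fix regular states $m_\ro$ and $m_\rf$. A Hamiltonian $H\in C^\infty(\R^n\times[0,T])$ is \emph{admissible}, written $H\in\mathbb{A}$, if the following two conditions hold.
\begin{enumerate}
\item[(A1)] The solution of (\ref{sde}) with initial law $m_\ro$ does not explode. Its law has a smooth positive density $m$ on $\R^n\times[0,T]$, and $m_T=m_\rf$.
\item[(A2)] $\sup_t\int m_tH_t^2\,\dd x<\infty$ and $\iint m\,|\nabla A|^2<\infty$.
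\end{enumerate}
Here and below $\iint$ is the integral over $\R^n\times[0,T]$, and a subscript $t$ denotes evaluation at time $t$. These conditions are an explicit form of the working hypotheses of \cite{MG14}. That paper asks only for $C^{2,1}$ regularity, so the protocols which we construct have more smoothness than it requires.

To a function $B$ we associate the vector field $X_B=\sM\nabla B$. We have
\begin{equation}\label{self}
X_B\cdot\nabla B=-\|\nabla B\|_\sG^2,\qquad \|\xi\|_\sG^2=\xi\cdot\sG\xi .
\end{equation}
Since $\nabla\cdot(\sJ\nabla m)=0$, the Fokker--Planck equation of (\ref{sde}) is equivalent, for $m>0$, to
\begin{equation}\label{FP}
\partial_tm+\nabla\cdot(m\,X_A)=0 ,
\end{equation}
as observed in \cite{MG14}. We will construct solutions $(m,A)$ of (\ref{FP}) and then put $H=A+S$.

A \emph{local modification} of $H\in\mathbb{A}$ is a Hamiltonian $H'=A'+S'$ obtained in this way from a smooth solution $(m',A')$, with $m'>0$, which equals $(m,A)$ outside a compact subset of $\R^n\times(0,T)$. The next lemma takes us back from the differential equation to the process.

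\begin{lemma}\label{lem:diff}
Let $(m,A)$ be a smooth solution of (\ref{FP}) with $m>0$ and $m_0=m_\ro$, and let $H=A+S$. Let $\nu_t$ be the law of $\zeta_t$, started from $m_\ro$, restricted to the event that no explosion has occurred by time $t$. Then $\nu_t\le m_t$. Moreover, local modifications of admissible Hamiltonians are admissible.
\end{lemma}

\begin{proof}
Fix $t$. The noise is additive, so for each noise path the map $\zeta_0\mapsto\zeta_t$ is a diffeomorphism between open sets, with Jacobian $\exp\int_0^t\nabla\cdot X_H$. Its inverse is generated by the diffusion $\hat\zeta_s$ with drift $-X_H(\cdot,t-s)$ and noise path $\omega_{t-s}-\omega_t$. Put
\[
L_s=m(\hat\zeta_s,t-s)\,\exp\Big\{-\int_0^s(\nabla\cdot X_H)(\hat\zeta_u,t-u)\,\dd u\Big\}.
\]
By a change of variables, the density of $\nu_t$ at $x$ is the expectation of $L_t$ over non-exploding paths with $\hat\zeta_0=x$. It\^o's formula and the Fokker--Planck equation show that $L$ is a positive local martingale up to the explosion time. Fatou's lemma bounds the expectation by $L_0=m(x,t)$.

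Now let $H'$ be a local modification of $H\in\mathbb{A}$, confined in space to a ball. An exploding path of the modified process stays outside the ball from some rational time $t$ onwards. Outside the ball the two drifts agree, and $\nu'_t\le m'_t=m_t$. By the Markov property, such paths are at most as probable as explosion of the original process. Hence $\nu'_t$ has unit mass. So has $m'_t$, because $m'-m$ obeys a conservation law with compactly supported flux. Therefore $\nu'_t=m'_t$, which gives (A1). Condition (A2) is unaffected by smooth changes on a compact set.
\end{proof}

\section{The entropy production as a transport action}\label{sec:bound}

The mean entropy production, that is, the mean released heat plus the change of the Gibbs--Shannon entropy, is expressed in \cite[section~3]{MG14} as
\begin{equation}\label{EP}
\cE(H)=\iint m\,\|\nabla A\|_\sG^2 .
\end{equation}
As in that paper, (\ref{EP}) is the functional which we minimize. Define a seminorm on velocities and the associated action by
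\[
\|v\|_*=\|\sM^{-1}v\|_\sG,\qquad \cA(m,v)=\iint m\,\|v\|_*^2 .
\]
Then $\cE(H)=\cA(m,X_A)$. The action is convex and subadditive as a function of the pair $(m,mv)$. We also set
\[
W_*^2(m_\ro,m_\rf)=\min_\pi\int\|x'-x\|_*^2\,\dd\pi(x,x'),
\]
where $\pi$ ranges over the couplings of $m_\ro$ and $m_\rf$. Thus $W_*$ is the Wasserstein distance $W_2$ between the images of the two states under $\sG^{1/2}\sM^{-1}$. In the case (\ref{LK}),
\begin{equation}\label{LKnorm}
X_A=(\partial_pA,\,-\partial_qA-\partial_pA),\qquad \|v\|_*=|v_q|,\qquad W_*(m_\ro,m_\rf)=W_2(\rho_\ro,\rho_\rf).
\end{equation}

\subsection{The lower bound}

The bound below is that of \cite[section~5]{MG14}, written for general $\sJ$ and $\sG$. We give a Lagrangian proof because we need the flow later.

\begin{proposition}\label{prop:lower}
Let $H\in\mathbb{A}$. The flow $\Phi_t$ of $X_A$ exists for all $t\in[0,T]$ on an open set $D$ of full measure, and it carries $m_\ro$ to $m_t$. Furthermore,
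\begin{equation}\label{lower}
\cE(H)=\int_D m_\ro(x)\int_0^T\|\dot\Phi_t(x)\|_*^2\,\dd t\,\dd x\;\ge\;\frac{W_*^2(m_\ro,m_\rf)}{T}.
\end{equation}
\end{proposition}

\begin{proof}
As long as a trajectory exists, (\ref{FP}) gives $m_t(\Phi_t)\det D\Phi_t=m_\ro$. The surviving part of $m_\ro$ is therefore mapped to a measure dominated by $m_t$. Consequently the mean length of the trajectories is at most $\iint m|X_A|$, which is finite by (A2). A trajectory of finite length cannot escape to infinity. Hence $D$ has full measure, and the image of $m_\ro$ is all of $m_t$. The inequality is Cauchy--Schwarz in time.
\end{proof}

\subsection{Smooth competitors with unconstrained velocity}\label{sec:interp}

We will use the following interpolation twice. Let $f_\ro,f_\rf\in C_c^\infty(\R^n)$ be non-negative with equal masses, and let $\pi$ be a coupling of them. Let $\Gamma(x,x';s)$, $s\in[0,1]$, be a measurable family of smooth curves from $x$ to $x'$, with each $s$-derivative bounded uniformly $\pi$-almost everywhere.

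On an open time interval $I$, choose a smooth non-decreasing $\vartheta$ equal to $0$ near the left end and to $1$ near the right end. Choose $\varsigma\in C_c^\infty(I;[0,1])$ equal to $1$ near the closure of $\{0<\vartheta<1\}$. Let $y$ be independent of $(x,x')$, with a fixed smooth probability density supported in the unit ball. For $r>0$ put
\begin{equation}\label{interp}
z_t=\Gamma(x,x';\vartheta(t))+r\,\varsigma(t)\,y .
\end{equation}
Write $\Pi$ for the joint measure of $(x,x',y)$. Let $f_t$ and $j_t$ be the images under $z_t$ of $\Pi$ and of $\dot z_t\Pi$.

These measures have smooth, compactly supported densities, which are also smooth in time. Indeed, where $\varsigma>0$ they are convolutions with a smooth kernel, and near all other times they are averages of translates of $f_\ro$ or $f_\rf$. They satisfy $\partial_tf+\nabla\cdot j=0$. Near the two ends of $I$ they equal $(f_\ro,0)$ and $(f_\rf,0)$. By Jensen's inequality, for every seminorm,
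\begin{equation}\label{jensen}
\int\frac{\|j_t\|^2}{f_t}\,\dd x\le\int\|\dot z_t\|^2\,\dd\Pi .
\end{equation}

\begin{proposition}\label{prop:comp}
Let $H\in\mathbb{A}$ and $\varepsilon>0$. There is a smooth solution of $\partial_t\hat m+\nabla\cdot(\hat m\hat v)=0$, with $\hat m>0$, which equals $(m,X_A)$ outside a compact subset of $\R^n\times(0,T)$ and satisfies
\[
\cA(\hat m,\hat v)\le W_*^2(m_\ro,m_\rf)/T+\varepsilon .
\]
\end{proposition}

\begin{proof}
Take $\psi\in C_c^\infty(D)$ with $0\le\psi<1$. Let $\mu_t$ be the image of $\psi m_\ro$ under $\Phi_t$, and put $g_t=m_t-\mu_t$. Both densities are smooth and are transported by $X_A$. The first has compact support and the second is positive.

Let $\psi$ increase to $1$ on $D$. Then $\cA(g,X_A)\to0$, by dominated convergence in (\ref{lower}). Also $\mu_0\uparrow m_\ro$ and $\mu_T\uparrow m_\rf$ almost everywhere. Weak convergence together with convergence of second moments implies convergence in $W_2$ \cite[Theorem~7.12]{Vil03}, so the optimal cost between $\mu_0$ and $\mu_T$ tends to $W_*^2(m_\ro,m_\rf)$.

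Apply (\ref{interp}) to $\mu_0$ and $\mu_T$, with $I=(0,T)$, an optimal coupling and straight segments. Choose in turn $\psi$ close to $1$, $\int\dot\vartheta^2$ close to $1/T$, and $r$ small. By (\ref{jensen}), the actions of $g$ and $f$ then add up to less than $W_*^2/T+\varepsilon$.

It remains to match the original motion near the end times. For small $\eta$ we have $f_t=\mu_0$ on $[0,\eta]$. On this interval replace $f_t$ by $\mu_{s(t)}$, with flux $\dot s\,(\mu X_A)_{s(t)}$. Here $s(t)=t\,\chi(t/\eta)$, and the cut-off $\chi$ equals $1$ near $0$ and $0$ near $1$. Since $\dot s$ is bounded uniformly in $\eta$, the added action is $O(\eta)$. Do the same near $T$, and set $\hat m=g+f$ and $\hat m\hat v=gX_A+j$. Subadditivity of the action concludes the proof.
\end{proof}

\section{Transport by travelling waves}\label{sec:waves}

The field $\hat v$ just constructed is in general not of the form $X_{A'}$. In this section we show how to trade it for one which is. We write $\Phi^b_t$ for the flow of a field $b$, started at the left end of the time interval under consideration. The closed $r$-neighbourhood of a set $K$ is denoted by $K_r$. A diffeomorphism is supported in $K$ if it is the identity outside $K$.

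\subsection{The drift of a single wave}

\begin{lemma}\label{lem:wave}
Let $b$ be a smooth vector field on $\R^n\times[s_0,s_1]$ with compact support. Let $\phi$ be a smooth function such that
\[
c:=\partial_t\phi+b\cdot\nabla\phi>0,\qquad \|\nabla\phi\|_\sG>0 .
\]
Let $a\in C_c^\infty(\R^n\times(s_0,s_1))$ with $0\le a\le1/2$. Put $\varrho=a\sqrt{2-a^2}$ and
\begin{equation}\label{wave}
B_N=\frac{c\,\varrho}{\|\nabla\phi\|_\sG^2}\,\frac{\sin N\phi}{N},\qquad
\bar b=b+\frac{c\,a^2}{\|\nabla\phi\|_\sG^2}\,X_\phi .
\end{equation}
As $N\to\infty$, the flow $\Phi^N_t$ of $b+X_{B_N}$ converges to $\Phi^{\bar b}_t$ uniformly in $(x,t)$. At $t=s_1$ the convergence holds in $C^\infty$. Moreover, uniformly in $(x,t)$,
\begin{equation}\label{jac}
\big|\ln\det D\Phi^N_t-\ln\det D\Phi_t^{\bar b}\big|\le2\sup a+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=c\varrho/\|\nabla\phi\|_\sG^2$. The field $b+X_{B_N}$ is the value at $\theta=N\phi$ of
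\[
F=F_0+N^{-1}F_1,\qquad F_0=b+\alpha\cos\theta\,X_\phi,\qquad F_1=\sin\theta\,X_\alpha .
\]
Along trajectories $\dot\theta=N\Omega$, where $\Omega=\partial_t\phi+F\cdot\nabla\phi=\Omega_0+N^{-1}F_1\cdot\nabla\phi$. By (\ref{self}),
\[
\Omega_0=c\,(1-\varrho\cos\theta)>0 .
\]

\emph{First step: normal form.} Fix an integer $M\ge2$. We look for $h=\sum_{j<M}N^{-j}h_j(x,t,\theta)$, periodic in $\theta$, and for $\bar F=\sum_{j<M}N^{-j}\bar F_j(x,t)$ such that
\begin{equation}\label{normal}
F+\Omega\,\partial_\theta h+N^{-1}(\partial_t+F\cdot\nabla)h=\bar F(x+N^{-1}h,t)+N^{-M}R .
\end{equation}
After Taylor expansion, the terms of order $N^{-j}$ read $\Omega_0\,\partial_\theta h_j=\bar F_j-P_j$. Here $P_0=F_0$, and $P_j$ depends only on $F$ and on the $h_i,\bar F_i$ with $i<j$. Denoting the mean over $\theta$ by brackets, we take
\[
\bar F_j=\langle P_j/\Omega_0\rangle\big/\langle1/\Omega_0\rangle
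\]
and let $h_j$ be the periodic solution with zero mean. By induction, $h$, $\bar F-b$ and $R$ vanish outside $\supp a$. By Taylor's formula, every derivative of $R$ in $(x,t,\theta)$ is bounded uniformly in $N$.

We have $\langle(1-\varrho\cos\theta)^{-1}\rangle=(1-\varrho^2)^{-1/2}=(1-a^2)^{-1}$. The mean of $\varrho\cos\theta$ with weight $1/\Omega_0$ is therefore $a^2$. This shows that $\bar F_0=\bar b$.

\emph{Second step: change of variables.} Put $Y_t(x)=x+N^{-1}h(x,t,N\phi(x,t))$. Then $DY_t=\mathsf 1+\partial_\theta h_0\otimes\nabla\phi+O(N^{-1})$, and so
\begin{equation}\label{detY}
\det DY_t=1+\frac{(\bar b-F_0)\cdot\nabla\phi}{\Omega_0}+O(N^{-1})=\frac{1-a^2}{1-\varrho\cos\theta}+O(N^{-1}).
\end{equation}
For large $N$, $Y_t$ is a proper local diffeomorphism of $\R^n$, hence a diffeomorphism. Its derivatives of order $k\ge1$, and those of its inverse, are $O(N^{k-1})$.

By (\ref{normal}), $Y_t\circ\Phi^N_t$ is the flow of a field which differs from $\bar b$ by $O(N^{-1}+N^{k-M})$ in the spatial $C^k$ norm. Hence $Y_t\circ\Phi^N_t\to\Phi^{\bar b}_t$ in $C^{M-1}$, uniformly in $t$. Both convergence statements follow, because $|Y_t-\id|=O(N^{-1})$, $Y_{s_1}=\id$, and $M$ is arbitrary. Finally, the logarithm of the last fraction in (\ref{detY}) has modulus at most $\operatorname{artanh}\varrho\le2a$. This gives (\ref{jac}).
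\end{proof}

The role of dissipation is visible in (\ref{self}). Without $\sG$, the wave would not modulate the speed at which trajectories cross its fronts, and there would be nothing to rectify. Note also that the oscillations leave no trace at the final time, to any order in $1/N$. The remaining error is small in $C^\infty$, and the next lemma removes it. Its proof is in appendix~\ref{ap:steer}.

\begin{lemma}\label{lem:steer}
Let $b$ be a smooth vector field on $\R^n\times[s_0,s_1]$ with compact support. Let $K$ be compact and let $r,\varepsilon>0$. For every diffeomorphism $\Psi$ supported in $K$ and sufficiently close to the identity in $C^\infty$, there is $B\in C_c^\infty(\R^n\times(s_0,s_1))$ such that
\[
\Phi^{b+X_B}_{s_1}\circ\Psi=\Phi^b_{s_1},\qquad \supp B_t\subset\Phi_t^b(K_r),\qquad \|B\|_{C^2}\le\varepsilon .
\]
\end{lemma}

\subsection{Replacing an arbitrary velocity}

In the next two statements $C$ depends only on $\sJ$ and $\sG$.

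\begin{proposition}\label{prop:relax}
Let $\cZ=O\times I$, with $O\subset\R^n$ bounded and open and $I\subset[0,T]$ an open interval. Let $v$ be a smooth vector field on $\R^n\times[0,T]$, and let $w\in C_c^\infty(\cZ;\R^n)$. Let $0<\sigma\le1/2$ and $\varepsilon>0$. Then there are $B\in C_c^\infty(\cZ)$ and diffeomorphisms $\Xi_t=\id+\xi_t$, with $\xi\in C_c^\infty(\cZ;\R^n)$, such that
\begin{equation}\label{conj}
(\partial_t+v\cdot\nabla)\,\Xi=(v-w+X_B)\circ\Xi
\end{equation}
and, pointwise,
\begin{equation}\label{bounds}
|\xi|+|B|\le\varepsilon,\qquad |\ln\det D\Xi|\le C\sigma,\qquad |\nabla B|\le\frac{C|w|}{\sigma}+\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}
Let $K$ be the spatial projection of $\supp w$, and fix $r>0$ with $K_{5r}\subset O$. Put $b=v-w$ and $I=(t_0,t_1)$. In the first two steps we assume that
\begin{equation}\label{short}
(t_1-t_0)\,\sup_{\cZ}|b|\le r .
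\end{equation}
We will construct $B$ and $\xi$ with spatial support in $K_{4r}$. For such $B$ and $\xi$, the validity of (\ref{conj}) does not depend on the values of $b$ outside $K_{4r}$. We may therefore multiply $b$ by a cut-off in $C_c^\infty(O;[0,1])$ equal to $1$ on $K_{5r}$. All flows are then global, and
\[
\Xi_t=\Phi_t^{b+X_B}\circ(\Phi_t^{b+w})^{-1}
\]
satisfies (\ref{conj}).

\emph{First step: approximate replacement.} Since $\sG\ne0$, there is a basis $e_1,\dots,e_n$ with $\|e_i\|_\sG=1$. Write $w=\sum_{i\le n}w_i\,\sM e_i$. For $\eta>0$ and $i\le n$ put
\[
k_i=\tfrac12\Big(\sqrt{w_i^2+\eta^2}+w_i\Big),\qquad k_{n+i}=k_i-w_i,\qquad e_{n+i}=-e_i .
\]
Choose $t'<t_1$ and a smooth cut-off $0\le\chi\le1$ which equals $1$ on $\supp w$ and has compact support in $K_r\times(t_0,t')$. Then
\begin{equation}\label{decomp}
w=\chi^2\sum_{i=1}^{2n}k_i\,\sM e_i,\qquad 0<k_i\le C|w|+\eta .
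\end{equation}

Divide $[t_0,t']$ into slots of length $\Delta$, and assign the indices $1,\dots,2n$ to them cyclically. Fix $\gamma\in C_c^\infty((0,1);[0,1])$ with $\int\gamma^2=1/2$. On a slot $[s_0,s_0+\Delta]$ with index $i$, define $a$ and $\phi$ by
\[
a=\sigma\,\chi\;\gamma\Big(\frac{t-s_0}{\Delta}\Big),\qquad
\partial_t\phi+b\cdot\nabla\phi=\frac{4n\,k_i}{\sigma^2},\qquad \phi(x,s_0)=e_i\cdot x .
\]
In every spatial $C^k$ norm, $\nabla\phi=e_i+O(\Delta)$. For small $\Delta$, lemma~\ref{lem:wave} thus applies on each slot, and the averaged field is
\[
\bar b=b+4n\,\gamma^2\chi^2k_i\,\sM e_i+O(\Delta).
\]
By (\ref{decomp}), the primitive $E_t=\int_{t_0}^t(\bar b-b-w)\,\dd s$ is $O(\Delta)$ in every spatial $C^k$ norm, whereas $\bar b$ stays bounded in these norms. The substitution $x\mapsto x-E_t(x)$ therefore turns $\bar b$ into $b+w+O(\Delta)$. It follows that $\Phi^{\bar b}_t\to\Phi^{b+w}_t$ in $C^\infty$ as $\Delta\to0$, uniformly in $t$.

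On each slot let $B$ be the wave $B_N$ of (\ref{wave}). Since $\varrho\le\sqrt2\,\sigma$,
\[
|B|=O(N^{-1}),\qquad |\nabla B|\le Ck_i/\sigma+O(N^{-1}).
\]
The convergence in lemma~\ref{lem:wave} is in $C^\infty$ at the end of each slot, so its conclusions hold on all of $[t_0,t']$. We choose first $\eta$ small, then $\Delta$ small, and then $N$ large. This gives (\ref{bounds}) on $[t_0,t']$, and makes $\Xi_{t'}$ as close to the identity in $C^\infty$ as we wish.

\emph{Second step: exact replacement.} By (\ref{short}), a trajectory of $b$ through a point outside $K_{2r}$ never meets $K_r$. Hence $\Xi_t$ is supported in $K_{2r}$ for $t\le t'$. On $[t',t_1]$ we have $w=0$. There we define $B$ by lemma~\ref{lem:steer}, applied to $\Psi=\Xi_{t'}$ and the set $K_{2r}$. This is legitimate because $b$, $t'$ and $K_{2r}$ do not depend on $\eta$, $\Delta$ or $N$.

Then $\Xi_t=\id$ for $t$ near $t_1$, and the supports remain in $K_{4r}$. Since $\|B\|_{C^2}$ and $\|\Psi-\id\|_{C^1}$ can be taken arbitrarily small, (\ref{bounds}) also holds on $[t',t_1]$.

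\emph{Third step: removal of (\ref{short}).} With a partition of unity in time, write $w=w^{(1)}+w^{(2)}$. Each term is to be a finite sum of pieces supported in pairwise disjoint open intervals of length at most $\ell$. Apply the preceding steps to $v$ and the pieces of $w^{(1)}$, obtaining $B^{(1)}$ and $\Xi^{(1)}$. Apply them again to $v-w^{(1)}+X_{B^{(1)}}$ and the pieces of $w^{(2)}$.

By (\ref{bounds}), the fields playing the role of $b$ are bounded on $\cZ$ by $\sup_\cZ|v|+C(\sigma^{-1}\sup|w|+\varepsilon)$. This bound does not depend on $\ell$, so (\ref{short}) holds in every application if $\ell$ is small. We use $\varepsilon/2$ in both passes and take $B=B^{(1)}+B^{(2)}$ and $\Xi=\Xi^{(2)}\circ\Xi^{(1)}$.
\end{proof}

The decisive property of the replacement is that its cost contains no term linear in $w$.

\begin{corollary}\label{cor:cost}
In proposition~\ref{prop:relax}, let $m$ be a smooth positive probability density with $\partial_tm+\nabla\cdot(mv)=0$ and $\cA(m,v)<\infty$. Let $m'_t$ be the image of $m_t$ under $\Xi_t$, and put $v'=v-w+X_B$. Then $\partial_tm'+\nabla\cdot(m'v')=0$. For small $\varepsilon$ we have $|\ln(m'/m)|\le C\sigma$, and as $\varepsilon\to0$,
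\begin{equation}\label{cost}
\cA(m',v')\le\cA(m,v)+\frac{C\,T}{\sigma^2}\,\sup|w|^2+o(1).
\end{equation}
\end{corollary}

\begin{proof}
The continuity equation follows from (\ref{conj}). The bound on $m'/m$ follows from $m'(\Xi)\det D\Xi=m$, from (\ref{bounds}), and from the uniform continuity of $\ln m$ on $\overline\cZ$.

Let $D_t=\partial_t+v\cdot\nabla$, and let $\langle\cdot,\cdot\rangle_*$ be the bilinear form of $\|\cdot\|_*$. By (\ref{conj}), $v'\circ\Xi=v+D_t\xi$. We change variables and integrate by parts, using $\iint m\,D_t\langle v,\xi\rangle_*=0$:
\[
\cA(m',v')=\iint m\,\|v+D_t\xi\|_*^2=\cA(m,v)-2\iint m\,\langle D_tv,\xi\rangle_*+\iint m\,\|D_t\xi\|_*^2 .
\]
The middle term is $O(\varepsilon)$. In the last term,
\[
D_t\xi=(X_B-w)\circ\Xi+(v\circ\Xi-v)
\]
has modulus at most $C\sigma^{-1}\sup|w|+O(\varepsilon)$.
\end{proof}

\section{The infimum of the entropy production}\label{sec:main}

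\begin{theorem}\label{thm:main}
Assume (\ref{M}). Let $m_\ro$ and $m_\rf$ be regular states, and let $T>0$.
\begin{enumerate}
\item[(i)] The class $\mathbb{A}$ is not empty, and
\begin{equation}\label{main}
\inf_{H\in\mathbb{A}}\cE(H)=\frac{W_*^2(m_\ro,m_\rf)}{T}.
\end{equation}
In the Langevin--Kramers case, and in physical units, this is (\ref{intro}).
\item[(ii)] For every $H\in\mathbb{A}$, the infimum over the local modifications of $H$ has the same value.
\item[(iii)] Suppose that $H\in\mathbb{A}$ does not attain (\ref{main}). Then for every $\varepsilon>0$ it has a local modification $H'$ such that $\cE(H')<\cE(H)$ and
\begin{equation}\label{near}
\sup_{x,t}\big(|H'-H|+|S'-S|+|\nabla A'-\nabla A|\big)\le\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We construct an element of $\mathbb{A}$ in appendix~\ref{ap:exist}. In view of proposition~\ref{prop:lower} and lemma~\ref{lem:diff}, (i) then follows from (ii).

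\emph{Proof of (ii).} Given $\varepsilon>0$, take $(\hat m,\hat v)$ from proposition~\ref{prop:comp}. The field $w=\hat v-X_A$ has compact support in $\R^n\times(0,T)$. Fix an integer $k$. Starting from $(\hat m,\hat v)$, apply corollary~\ref{cor:cost} $k$ times in succession. Each time, replace the field $w/k$, with $\sigma=1/2$ and with the error term in (\ref{cost}) at most $\varepsilon/k$. The final velocity is
\[
\hat v-w+X_{B_1}+\dots+X_{B_k}=X_{A'},\qquad A'=A+B_1+\dots+B_k .
\]
We have thus obtained a local modification $H'$ of $H$. The constant in (\ref{cost}) is the same at every stage, so
\[
\cE(H')\le\cA(\hat m,\hat v)+k\,\frac{4CT\sup|w|^2}{k^2}+\varepsilon
\le\frac{W_*^2}{T}+2\varepsilon+\frac{4CT\sup|w|^2}{k}.
\]
Let $k\to\infty$ and then $\varepsilon\to0$.

\emph{Proof of (iii).} By proposition~\ref{prop:comp}, we can choose $(\hat m,\hat v)$ so that $c_0=\cE(H)-\cA(\hat m,\hat v)>0$. For $0<\delta<1$ put
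\[
m^\delta=(1-\delta)\,m+\delta\,\hat m,\qquad m^\delta v^\delta=(1-\delta)\,mX_A+\delta\,\hat m\hat v .
\]
This pair solves the continuity equation, and convexity gives $\cA(m^\delta,v^\delta)\le\cE(H)-c_0\delta$. The functions
\[
w^\delta=v^\delta-X_A=\delta\,\frac{\hat m\,(\hat v-X_A)}{m^\delta}\qquad\text{and}\qquad \ln\frac{m^\delta}{m}
\]
are supported in a fixed compact set and are uniformly $O(\delta)$.

Apply corollary~\ref{cor:cost} once, to $w^\delta$. Take its small parameter so small that both this parameter and the error term are at most $\delta^2$. We get a local modification with
\[
\cE(H')\le\cE(H)-c_0\delta+O(\delta^2/\sigma^2),
\]
for which the left side of (\ref{near}) is $O(\sigma+\delta/\sigma)$. It suffices to choose first $\sigma$ and then $\delta$ small.
\end{proof}

We add three comments.
\begin{enumerate}
\item By (ii), the value (\ref{main}) does not depend on our choice of integrability conditions. One may narrow $\mathbb{A}$ by any requirement on the behaviour at spatial infinity, for instance one which justifies the integrations by parts leading to (\ref{EP}). The infimum is unchanged as long as one protocol survives.
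\item The protocol of appendix~\ref{ap:exist} has $A=0$ at $t=0$ and $t=T$, and local modifications preserve this property. Hence (\ref{main}) also holds if both end states are required to be equilibria of the instantaneous Hamiltonian.
\item Let $\sJ$ be canonical. For a non-zero friction matrix $\mathsf F\ge0$ and $\sG=0\oplus\mathsf F$, one finds $\|v\|_*^2=v_q\cdot\mathsf Fv_q$. If only some momenta are coupled to the bath, only the conjugate positions enter the infimum. For the model $\sG=g\,\mathsf 1_d\oplus\mathsf 1_d$ with noise on the positions, used as a regularization in \cite{SBM24}, one finds $\|v\|_*^2=(|v_q|^2+g|v_p|^2)/(1+g)$.
\end{enumerate}

\section{Rigidity of minimizers}\label{sec:att}

We now specialize to (\ref{LK}). Brenier's theorem \cite[Theorem~2.12]{Vil03} states that two probability densities with finite second moments have a unique optimal coupling for the quadratic cost, and that it is induced by the gradient of a convex function. Let $\nabla\varphi$ be this map for $\rho_\ro$ and $\rho_\rf$, and put
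\[
\mathcal T_t=(1-t/T)\,\id+(t/T)\,\nabla\varphi .
\]

\begin{theorem}\label{thm:att}
Consider the Langevin--Kramers case with regular end states. If $H\in\mathbb{A}$ attains (\ref{main}), then $A$ is affine in $p$ and the following condition holds.
\begin{enumerate}
\item[(L)] The map $\nabla\varphi$ is a smooth diffeomorphism of $\R^d$. For some smooth $V$, the state $m_\rf$ is the image of $m_\ro$ under the canonical transformation
\begin{equation}\label{lift}
(q,p)\mapsto\Big(\nabla\varphi(q),\;[D^2\varphi(q)]^{-1}\big(p+\nabla V(q)\big)\Big).
\end{equation}
\end{enumerate}
Conversely, under (L) there is a smooth solution of (\ref{FP}) from $m_\ro$ to $m_\rf$ whose cost is (\ref{main}). It is a minimizer whenever its Hamiltonian is admissible. If (L) fails, $\cE$ has no local minimum on $\mathbb{A}$ with respect to the distance in (\ref{near}).
\end{theorem}

\begin{proof}
Let $(q_t,p_t)$ denote the trajectories of $X_A$. Equality in (\ref{lower}) means that $q_t$ is almost surely affine in $t$ and that $(q_0,q_T)$ is an optimal coupling. Thus $q_t=\mathcal T_t(q_0)$ almost surely.

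For $t<T$, convexity of $\varphi$ implies that $\mathcal T_t$ has a Lipschitz inverse on its range. So $\dot q_t=\partial_pA(q_t,p_t,t)$ is almost surely a function of $q_t$. Since $m_t>0$ and $A$ is smooth, $\partial_pA$ is independent of $p$ everywhere. We may write
\[
A=p\cdot u(q,t)+U(q,t)
\]
with $u$ and $U$ smooth on $\R^d\times[0,T]$.

The identity $u(q+t\,u(q,0),t)=u(q,0)$ holds for almost every $q$, hence for all $q$ by continuity. The same is true of the analogous identity starting from time $T$. The flow of $u$ is therefore complete in both time directions, and it coincides with $\mathcal T_t$. In particular, $\nabla\varphi$ is a smooth diffeomorphism and $D^2\varphi>0$. By Legendre duality $\mathcal T_t^{-1}$ is a gradient. Hence so is $u_t=(\id-\mathcal T_t^{-1})/t$, and we write $u=\nabla\psi$ with $\psi$ smooth.

By (\ref{LKnorm}), $\dot p_t=-(Du)^\dagger p_t-\nabla(U+\psi)$. It follows that
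\begin{equation}\label{mom}
\frac{\dd}{\dd t}\Big(D\mathcal T_t(q_0)^\dagger\,p_t\Big)=-\nabla\big[(U_t+\psi_t)\circ\mathcal T_t\big](q_0).
\end{equation}
Integration over $[0,T]$ yields (\ref{lift}).

Conversely, assume (L). Then every $\mathcal T_t$ is a diffeomorphism, and the velocity field of this family is a gradient $\nabla\psi$. Put
\[
A=p\cdot\nabla\psi-\psi-\frac1T\,V\circ\mathcal T_t^{-1}.
\]
By (\ref{mom}), the flow of $X_A$ at time $T$ is (\ref{lift}). Its action is $W_2^2(\rho_\ro,\rho_\rf)/T$. The last assertion follows from the first one and theorem~\ref{thm:main}(iii).
\end{proof}

The map (\ref{lift}) preserves volume. Condition (L) therefore fails whenever the end states have different Gibbs--Shannon entropies $\mathcal S=\int mS$.

\section{Two explicit cases}\label{sec:ex}

\subsection{Gaussian end states}

Let $d=1$, and let the end states be centred non-degenerate Gaussians. Denote by $\sigma_q$ and $\sigma_p$ the standard deviations, and by $\Sigma$ the square root of the determinant of the covariance matrix. Theorem~\ref{thm:main} gives
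\begin{equation}\label{gauss}
\inf\cE=\frac{(\sigma_{q;\rf}-\sigma_{q;\ro})^2}{T}.
\end{equation}
The conditional standard deviation of $p$ given $q$ is $\Sigma/\sigma_q$. The map (\ref{lift}) multiplies it by $\sigma_{q;\ro}/\sigma_{q;\rf}$, and a quadratic $V$ adjusts the conditional mean. Hence (L) holds if and only if $\Sigma_\ro=\Sigma_\rf$. In that case the Hamiltonian of theorem~\ref{thm:att} is quadratic, hence admissible, and the infimum is attained.

For comparison, let $A$ be a quadratic form, so that $\partial_pA=A_{12}q+A_{22}p$. Then $\dot\Sigma=-A_{22}\Sigma$ and $\sigma_q\dot\sigma_q=\mathrm E[q\,\partial_pA]$. Splitting $\partial_pA$ into its conditional mean given $q$ and the remainder, we obtain
\[
\cE=\int_0^T\Big(\dot\sigma_q^2+\frac{\dot\Sigma^2}{\sigma_q^2}\Big)\dd t .
\]
Take uncorrelated end states for which $\sigma_q$ and $\sigma_p$ change by the factors $1+\mathsf q_1\varepsilon$ and $1+\mathsf p_1\varepsilon$. In agreement with the last formula, the extremal computed in \cite[section~7.2]{MG14} has
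\[
\cE=\big[\mathsf q_1^2\,\sigma_{q;\ro}^2+(\mathsf p_1+\mathsf q_1)^2\,\sigma_{p;\ro}^2\big]\frac{\varepsilon^2}{T}+O(\varepsilon^3).
\]
By (\ref{gauss}), the whole second term can be avoided. The protocols which avoid it pass through non-Gaussian states. In particular, the momentum variance alone can be changed by any factor, in any time, with arbitrarily small entropy production.

\subsection{Maxwell--Boltzmann end states}

Section~8 of \cite{MG14} considers the states
\[
m_{\mathrm i}(q,p)=\rho_{\mathrm i}(q)\,\frac{e^{-|p|^2/(2\lambda^2)}}{(2\pi\lambda^2)^{d/2}},\qquad \mathrm i=\ro,\rf ,
\]
and finds for the extremals, by a formal expansion, the value $W_2^2(\rho_\ro,\rho_\rf)/T+O(\lambda)$ as $\lambda\downarrow0$. If the states are regular, theorem~\ref{thm:main} shows that the infimum equals the leading term for every $\lambda>0$.

Under (\ref{lift}) the conditional covariance of the momentum becomes $\lambda^2(D^2\varphi)^{-2}$. Condition (L) thus forces $D^2\varphi=\mathsf 1_d$. Unless $\rho_\rf$ is a translate of $\rho_\ro$, there is no minimizer, and no local minimizer in the sense of (\ref{near}). This covers the erasure of a bit, which turns a bimodal marginal into a unimodal one.

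\section{Discussion}\label{sec:disc}

Formula (\ref{wave}) explains why the momenta drop out of (\ref{intro}). For $d=1$, a wave with $\nabla\phi=(1,\eta)$ drives a drift along $X_\phi=(\eta,-1-\eta)$, and only the first component of the velocity is charged. A slight tilt $\eta\neq0$ of the wave fronts is enough for rectification. The momentum distribution can then be reshaped at a cost of order $\eta^2$.

The saving requires fine structure, and this is not an artefact of our construction. In the Langevin--Kramers case, let $H\in\mathbb{A}$ be such that $\mathcal I=\iint m|\partial_pS|^2$ and $\iint m|\Delta_pA|$ are finite. Let $u$ be the conditional mean of $\partial_pA$ given $(q,t)$. The conditional mean of $\partial_pS$ vanishes, so
\[
\mathcal S_\rf-\mathcal S_\ro=-\iint m\,\Delta_pA=-\iint m\,\partial_pS\cdot(\partial_pA-u).
\]
The field $u$ transports the position marginal, whence $\iint m|u|^2\ge W_2^2/T$ as in \cite[section~5]{MG14}. The Cauchy--Schwarz inequality now gives
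\[
\cE(H)\ge\frac{W_2^2(\rho_\ro,\rho_\rf)}{T}+\frac{(\mathcal S_\rf-\mathcal S_\ro)^2}{\mathcal I}.
\]
If the entropy changes, the Fisher information $\mathcal I$ must diverge along any minimizing sequence of such protocols.

Smoothness alone therefore does not confine the control to macroscopic scales. A model of macroscopic control needs quantitative bounds on the derivatives of $H$, and theorem~\ref{thm:main} does not give the value of a problem constrained in this way. Nor does it decide whether the extremals of \cite{MG14} are local minima in topologies finer than (\ref{near}), such as the $C^2$ topology on $H$. Finally, our waves depend on the momenta. For kinetic-plus-potential Hamiltonians we obtain from (\ref{intro}) only the known lower bound.

\appendix
\section*{Appendices}

\section{Exact steering near the identity}\label{ap:steer}

We prove lemma~\ref{lem:steer}. We write $\|\cdot\|_s$ for the spatial $C^s$ norm and $[X,Y]=DY\,X-DX\,Y$.

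Set $x=\Phi^b_t(y)$ and $\tilde B(y,t)=B(\Phi^b_t(y),t)$. The controlled motion becomes
\[
\dot y=Y^t_{\tilde B}:=\sM_t(y)\nabla\tilde B,\qquad \sM_t=(D\Phi^b_t)^{-1}\,\sM\,\big[(D\Phi_t^b)^{-1}\big]^\dagger .
\]
We need a small control $\tilde B$, supported in $K_r$, whose final flow $\Theta$ satisfies $\Theta\circ\Psi=\id$.

We use two standard estimates \cite[Appendix~A]{Hor76}. The first is the interpolation inequality $\|e\|_k\le C\|e\|_0^{1-k/s}\|e\|_s^{k/s}$. The second is
\begin{equation}\label{tame}
\|g\circ(\id+e)\|_s\le C_s\big(\|g\|_s+\|g\|_1\|e\|_s\big),
\end{equation}
valid for $s\ge1$ and bounded $\|e\|_1$. By (\ref{tame}) and Gronwall's inequality, the time-one map of a field $Z_u$ with $\sup_u\|Z_u\|_1\le1$ obeys
\begin{equation}\label{tameflow}
\|\Theta-\id\|_s\le C_s\sup_u\|Z_u\|_s .
\end{equation}

\paragraph{First step: a bracket identity.}
Since $\sM+\sM^\dagger=-2\sG$, direct differentiation gives
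\[
[X_Q,X_P]=X_{X_Q\cdot\nabla P}+2\,\sM\,D^2Q\,\sG\nabla P .
\]
Let $\ell=e_i\cdot x$, with $e_i$ from the basis used in (\ref{decomp}), and let $h$ be a function. For the two pairs
\[
(Q,P)=(\ell^2/2,\;\ell h/2)\qquad\text{and}\qquad(Q,P)=(\ell^3/6,\;-h/2)
\]
the last terms add up to $h\,\sM e_i$. We sum over $i$ and pull back by $\Phi^b_t$. At each fixed $t$, every vector field $f$ is then represented as
\begin{equation}\label{bracket}
f=Y^t_{P_0}+\sum_{i=1}^{2n}\big[Y^t_{Q_i},Y^t_{P_i}\big].
\end{equation}
The $Q_i$ do not depend on $f$. The $P_i$ with $i\ge1$ are linear in $f$, and $P_0$ is linear in $(f,Df)$. All coefficients are smooth in $(y,t)$.

\paragraph{Second step: iteration.}
We prove the following claim.

\smallskip\noindent
\emph{Fix $k\ge2$, an open interval $I\subset(s_0,s_1)$, a compact set $K$, and $r,\varepsilon>0$. There are $s_*$ and $\delta_0$ with the following property. If $\Psi$ is supported in $K$ and $\|\Psi-\id\|_{s_*}\le\delta_0$, then $\Theta\circ\Psi$ can be made arbitrarily close to the identity in $C^\infty$ by a smooth control with compact support in $K_r\times I$ and space-time $C^k$ norm at most $\varepsilon$.}
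\smallskip

Put
\[
\kappa=\frac1{40(k+1)},\quad s_*=\frac2\kappa+\frac1{\kappa^2},\quad
\delta_{j+1}=\delta_j^{1+\kappa},\quad \lambda_j=\delta_j^{-\kappa},\quad \Delta_j=\delta_j^{8\kappa}.
\]
Constants below are independent of $j$ and $\delta_0$, and $\delta_0$ is taken small. In particular, consecutive intervals of lengths $\Delta_0,\Delta_1,\dots$ fit in $I$, and $\lambda_j\ge2^{j}\max(1,8/r)$.

Starting from $\Psi_0=\Psi$, we construct diffeomorphisms $\Psi_j=\id+g_j$, supported in $K^j=K_{r(1-2^{-j})}$, such that
\begin{equation}\label{ind}
\|g_j\|_0\le\delta_j,\qquad\|g_j\|_1\le1,\qquad 1+\|g_j\|_{s_*}\le\delta_j^{-1/\kappa}.
\end{equation}
We describe step $j$ and drop the index from $\delta$, $\lambda$ and $\Delta$.

Fix a smooth kernel of unit integral, supported in the unit ball, whose moments of orders $1,\dots,s_*-1$ vanish. Let $f$ be the convolution of $-g_j$ with this kernel at scale $1/\lambda$. Then
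\begin{equation}\label{moll}
\|f\|_s\le C_s\delta\lambda^s,\qquad \|f\|_{s+2}\le C_s\lambda^2\|g_j\|_s,\qquad
\|f+g_j\|_0\le C\lambda^{-s_*}\delta^{-1/\kappa}=C\delta^2 .
\end{equation}
Choose a cut-off $\chi$ equal to $1$ near $\supp f$, supported in $K^{j+1}$, with $\|\chi\|_s\le C_s2^{js}\le C_s\lambda^s$.

Fix once and for all $\gamma_0,\dots,\gamma_{2n}\in C_c^\infty(0,1)$ with $\int\gamma_0=1$. For $i\ge1$ we require that the $\gamma_i$ be supported in disjoint intervals, that $\int\gamma_i^2=1$, and that their moments of orders $0,\dots,1/\kappa$ vanish. Normalized high derivatives of bump functions have these properties.

Let the $j$-th interval start at $t_j$, and decompose $f$ by (\ref{bracket}) at time $t_j$. For $t=t_j+\Delta u$, $0\le u\le1$, apply the control
\[
\tilde B=\frac1\Delta\Big\{\gamma_0(u)P_0+\sum_{i=1}^{2n}\big(\delta^{1/2}\gamma_i'(u)\,\chi Q_i+\delta^{-1/2}\gamma_i(u)\,P_i\big)\Big\}.
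\]
Its space-time $C^k$ norm is at most $C\delta^{1/2}(\lambda/\Delta)^{k+1}\le\delta^{1/4}$. These bounds sum to less than $\varepsilon$.

In the time variable $u$ the field is $Z_u=\Delta\,Y^t_{\tilde B}$, and $\|Z_u\|_2\le C\delta^{1/2}\lambda^3$. The contribution of $P_0$ to this norm is only $O(\delta\lambda^4)$. The time-one map satisfies, in the supremum norm,
\[
\Theta_j=\id+\int_0^1Z_u\,\dd u+\int_0^1DZ_u\int_0^uZ_{u'}\,\dd u'\,\dd u+O(\delta^{3/2}\lambda^9).
\]
In the first integral we expand $\sM_{t_j+\Delta u}$ in powers of $\Delta u$. By the moment conditions, this integral is
\[
Y^{t_j}_{P_0}+O(\delta\lambda^2\Delta+\delta^{1/2}\lambda\Delta^{1/\kappa}).
\]
In the double integral we drop $P_0$ and freeze $\sM_t$ at $t_j$, with an error $O(\delta^{3/2}\lambda^7+\delta\lambda^6\Delta)$. Terms with different indices $i$ vanish, because the primitives of $\gamma_i$ and $\gamma_i'$ are supported in the $i$-th interval. Terms quadratic in $Q_i$, or in $P_i$, are total derivatives in $u$ and integrate to zero. The mixed terms give $\sum_i[Y^{t_j}_{Q_i},Y^{t_j}_{P_i}]$, since $\int\gamma_i^2=1$ and $\int\gamma_i'(u)\int_0^u\gamma_i=-1$. By (\ref{bracket}),
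\[
\Theta_j=\id+f+O(\delta^{1+2\kappa}).
\]

Set $\Psi_{j+1}=\Theta_j\circ\Psi_j$, so that $g_{j+1}=g_j+(\Theta_j-\id)\circ\Psi_j$. By (\ref{moll}),
\[
\|g_{j+1}\|_0\le\|g_j+f\|_0+C\|f\|_1\|g_j\|_0+C\delta^{1+2\kappa}\le\delta_{j+1}.
\]
Also $\|g_{j+1}-g_j\|_1\le C\delta^{1/2}\lambda^3\le\delta^{1/4}$. Summation over $j$ gives the second bound in (\ref{ind}).

For the high norms, (\ref{moll}) gives $\|Z_u\|_s\le C_s(\delta^{-1/2}\lambda^2\|g_j\|_s+2^{j(s+1)})$. Together with (\ref{tame}) and (\ref{tameflow}), this yields for every $s\ge1$
\[
1+\|g_{j+1}\|_s\le C_s^{\,j+1}\,\delta_j^{-3/4}\,\big(1+\|g_j\|_s\big).
\]
Now $\delta_{j+1}^{1/\kappa}=\delta_j\,\delta_j^{1/\kappa}$. The quantity $\delta_j^{1/\kappa}(1+\|g_j\|_s)$ therefore does not increase at any step where $C_s^{j+1}\le\delta_j^{-1/4}$.

For $s=s_*$ this inequality holds at all steps if $\delta_0$ is small, which closes the induction. For any other $s$ it holds for all large $j$. Hence $\|g_j\|_s=O(\delta_j^{-1/\kappa})$ as $j\to\infty$, with an exponent independent of $s$. Interpolating with $\|g_j\|_0\le\delta_j$, we find that $g_j\to0$ in every $C^l$. Stopping after sufficiently many steps proves the claim.

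\paragraph{Third step: concatenation.}
Choose consecutive disjoint intervals $I_2,I_3,\dots$ in a compact part of $(s_0,s_1)$. On $I_k$ use the claim with index $k$, with the bound $2^{-k}\varepsilon$, and with the support enlarged by $2^{-k}r$. Continue until the remaining error is less than $1/k$ and satisfies the hypothesis of the claim for $I_{k+1}$. Only the first stage imposes a smallness condition on $\Psi$.

The series of the controls converges in every $C^l$. Its sum is smooth, is supported in $K_r$, and has $C^2$ norm at most $\varepsilon$. By continuity of its flow in time, $\Theta\circ\Psi=\id$. Returning to the variable $x$ changes the $C^2$ norm by at most a fixed factor. \qed

\section{Existence of an admissible protocol}\label{ap:exist}

We construct $H\in\mathbb{A}$, with $A=0$ at $t=0$ and $t=T$, for arbitrary regular end states. We move the mass within bounded shells, so that at all times there are undisturbed layers arbitrarily far out. These layers prevent explosion.

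\paragraph{First step: shells.}
Put $g=m_\ro m_\rf/[2(m_\ro+m_\rf)]$. The functions $F_{\mathrm i}=m_{\mathrm i}-g$, $\mathrm i=\ro,\rf$, are positive and have equal masses. Let $\chi_R(x)=\chi(|x|-R)$, where $\chi$ is smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

Choose radii $R_j^\ro$ and $R_j^\rf$, $j\ge1$, such that $\int\chi_{R_j^\ro}F_\ro=\int\chi_{R_j^\rf}F_\rf$. Let $R_j^-$ and $R_j^+$ be the smaller and the larger of the two. By taking the common mass close enough to the total, we can arrange that $R_1^-\ge10$ and $R^-_{j+1}\ge R_j^++10$. With the convention $\chi_{R_0^{\mathrm i}}=0$, put
\[
f^j_{\mathrm i}=\big(\chi_{R^{\mathrm i}_{j+1}}-\chi_{R^{\mathrm i}_j}\big)F_{\mathrm i},\qquad j\ge0 .
\]
The pieces $f_\ro^j$ and $f_\rf^j$ have equal masses.

Join them by (\ref{interp}), with $r=1$ and the product coupling. Use the time interval $I_j=(0,T/2)$ for even $j$ and $I_j=(T/2,T)$ for odd $j$, with the same $\vartheta$ and $\varsigma$ up to translation. Let $\Gamma$ interpolate $|x|$ linearly and move $x/|x|$ at constant speed along a shortest great-circle arc. This is possible since $n\ge2$, and it gives $|\partial_s\Gamma|\le C(|x|+|x'|)$.

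The resulting density $f^j_t$ and its flux have compact spatial support in
\[
O_j=\{R_j^--2<|x|<R_{j+1}^++3\},
\]
where $O_0$ is understood to be a ball. The sets $O_j$ and $O_{j+2}$ are separated by a gap of width at least $5$. In particular, the cylinders $\cZ_j=O_j\times I_j$ are disjoint and form a locally finite family.

Let $\bar m=g+\sum_jf^j$, and let $\bar m\bar v$ be the sum of the fluxes. This is a smooth positive solution of the continuity equation from $m_\ro$ to $m_\rf$. By (\ref{jensen}) and (\ref{regular}),
\[
\iint\bar m\,|\bar v|^2<\infty,\qquad \sup_t\int\bar m_t\,|x|^2<\infty .
\]

We also have $\sup_t\int\bar m_t\ln^2\bar m_t<\infty$. Indeed, where $\bar m\le1$ the integrand is at most $\bar m|x|^2+Ce^{-|x|/2}$. Elsewhere it is at most $\Lambda(\bar m)$, where $\Lambda(s)=s\ln^2(e+s)$ is convex and satisfies $\Lambda(3s)\le C\Lambda(s)$. At each time, $f^j_t$ is either an average of translates of $f^j_\ro$ or $f^j_\rf$, or is bounded by a constant independent of $j$. Hence
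\[
\int\Lambda(f^j_t)\le\int\Lambda(f^j_\ro)+\int\Lambda(f^j_\rf)+C\int f^j_\ro .
\]
The right side is summable over $j$, by (\ref{regular}) and the superadditivity of $\Lambda$. At any point at most three terms of $\bar m$ are non-zero, and $g\le m_\ro$. The bound follows.

\paragraph{Second step: the Hamiltonian.}
In each $\cZ_j$ apply proposition~\ref{prop:relax} and corollary~\ref{cor:cost} to $(\bar m,\bar v)$. Take for $w$ the restriction of $\bar v$ to $\cZ_j$, with $\sigma=1/2$ and with $\varepsilon\le1$ small. We obtain a smooth positive solution $(m,A)$ of (\ref{FP}), of unit mass, from $m_\ro$ to $m_\rf$. Here $A=\sum_jB_j$ vanishes at the end times, and
\[
|A|\le1,\qquad|\nabla A|\le C|\bar v|+1,\qquad|\ln(m/\bar m)|\le C .
\]
Thus $H=A+S$ satisfies (A2).

For $t\le T/2$ nothing moves in the gaps between consecutive even shells. There $m=m_\ro$ and $H=S_\ro$. Let $\nu_t$ be as in lemma~\ref{lem:diff}, and choose $R$ so that $\{R\le|x|\le R+1\}$ lies inside such a gap. It\^o's formula and the inequality $\nu_t\le m_t$ give
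\[
\Big|\int\chi_R\,\dd\nu_{T/2}-\int\chi_R\,m_\ro\Big|\le C\,T\int_{|x|\ge R}m_\ro\,\big(1+|\nabla S_\ro|\big).
\]
Letting $R\to\infty$ and using (\ref{regular}), we see that $\nu_{T/2}$ has unit mass. The same argument, with the odd shells and $m_\rf$, applies on $[T/2,T]$. The process therefore does not explode, and $\nu_t=m_t$ for all $t$. This is (A1). \qed

\begin{thebibliography}{99}

\bibitem{Lan61} R.~Landauer, Irreversibility and heat generation in the computing process, \emph{IBM J. Res. Dev.} \textbf{5} (1961) 183.

\bibitem{AMM11} E.~Aurell, C.~Mej\'ia-Monasterio and P.~Muratore-Ginanneschi, Optimal protocols and optimal transport in stochastic thermodynamics, \emph{Phys. Rev. Lett.} \textbf{106} (2011) 250601.

\bibitem{AGMMM12} E.~Aurell, K.~Gaw\c{e}dzki, C.~Mej\'ia-Monasterio, R.~Mohayaee and P.~Muratore-Ginanneschi, Refined second law of thermodynamics for fast random processes, \emph{J. Stat. Phys.} \textbf{147} (2012) 487.

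\bibitem{MG14} P.~Muratore-Ginanneschi, On extremals of the entropy production by ``Langevin--Kramers'' dynamics, \emph{J. Stat. Mech.} (2014) P05013; arXiv:1401.3394.

\bibitem{GSS08} A.~Gomez-Marin, T.~Schmiedl and U.~Seifert, Optimal protocols for minimal work processes in underdamped stochastic thermodynamics, \emph{J. Chem. Phys.} \textbf{129} (2008) 024114.

\bibitem{MGS14} P.~Muratore-Ginanneschi and K.~Schwieger, How nanomechanical systems can minimize dissipation, \emph{Phys. Rev. E} \textbf{90} (2014) 060102(R).

\bibitem{SBM24} J.~Sanders, M.~Baldovin and P.~Muratore-Ginanneschi, Optimal control of underdamped systems: an analytic approach, \emph{J. Stat. Phys.} \textbf{191} (2024) 117.

\bibitem{WO24} F.~Watabe and K.~Okuda, Lower bound of entropy production in an underdamped Langevin system with normal distributions, arXiv:2411.02876.

\bibitem{DS19} A.~Dechant and Y.~Sakurai, Thermodynamic interpretation of Wasserstein distance, arXiv:1912.08405.

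\bibitem{SMG24} R.~Sabbagh, O.~Movilla Miangolarra and T.~T.~Georgiou, Wasserstein speed limits for Langevin systems, \emph{Phys. Rev. Research} \textbf{6} (2024) 033308.

\bibitem{JL98} K.~M.~Jansons and G.~D.~Lythe, Stochastic Stokes drift, \emph{Phys. Rev. Lett.} \textbf{81} (1998) 3136.

\bibitem{SVM07} J.~A.~Sanders, F.~Verhulst and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.

\bibitem{Nash54} J.~Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} \textbf{60} (1954) 383.

\bibitem{Gro86} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{MM05} P.~W.~Michor and D.~Mumford, Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms, \emph{Doc. Math.} \textbf{10} (2005) 217.

\bibitem{LPS19} J.-G.~Liu, R.~L.~Pego and D.~Slep\v{c}ev, Least action principles for incompressible flows and geodesics between shapes, \emph{Calc. Var. Partial Differential Equations} \textbf{58} (2019) 179.

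\bibitem{AC09} A.~A.~Agrachev and M.~Caponigro, Controllability on the group of diffeomorphisms, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{26} (2009) 2503.

\bibitem{AG26a} M.~Abdelgalil and T.~T.~Georgiou, The holonomy of optimal mass transport: the smooth case, arXiv:2608.15585.

\bibitem{AG26b} M.~Abdelgalil and T.~T.~Georgiou, A Ballantine-type factorization of diffeomorphisms, arXiv:2609.06180.

\bibitem{Mos61} J.~Moser, A new technique for the construction of solutions of nonlinear differential equations, \emph{Proc. Natl. Acad. Sci. USA} \textbf{47} (1961) 1824.

\bibitem{Vil03} C.~Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{Hor76} L.~H\"ormander, The boundary problems of physical geodesy, \emph{Arch. Rational Mech. Anal.} \textbf{62} (1976) 1.

\end{thebibliography}
\end{document}
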